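# Off-Policy Optimal-Value Estimation in Linear Contextual Bandits with Unknown Context Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-value estimation asks how well the best policy would perform, without asking for that policy. In $d$-dimensional linear contextual bandits, estimators that beat the cost $d/\varepsilon^2$ of policy learning have required Gaussian contexts or known moments of the context distribution. The case in which only logged data are available was left open. We settle it, up to logarithmic factors, for sub-Gaussian contexts and a fixed number of actions. For small $\varepsilon$, the sample complexity is $\tilde\Theta(d/\varepsilon+\sqrt d/\varepsilon^2)$. For fixed $\varepsilon$, it is $d^{1-\tilde\Theta(\varepsilon^2)}$. We also determine the trade-off between rewards and unlabeled contexts. Finally, we prove that, if continuous learning with errors is hard, no polynomial-time estimator improves on the plug-in error by any fixed power of $d$.

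## 1 Introduction

Optimal-value estimation is the task of predicting the reward $V^*$ of the best policy from data that may be too scarce to identify that policy. Such a prediction indicates whether a set of features or treatments is worth optimizing, and it is used in model selection [12, 13].

Kong, Valiant and Brunskill [12] showed that, with Gaussian contexts and known covariance, about $\sqrt d/\varepsilon^2$ rewards suffice to estimate $V^*$ within $\varepsilon$. Lee et al. [13] extended the $\sqrt d$ dependence to sub-Gaussian contexts, assuming that the context moments up to order about $1/\varepsilon$ are known. They asked how the sample complexity degrades when such quantities must be estimated without unlabeled data. This is the usual situation in off-policy work, where the log is the only source of information.

We answer this question with an approach that shares ingredients with that of Abe and Kaneko [1]. They estimate best-response values in zero-sum games by combining uniform concentration of *value differences* with cross-fitted, doubly robust corrections. Applied directly, their argument gives error of order $\sqrt{d/n}$ from $n$ rounds. We apply uniform concentration only near a pilot estimate, and we use it to select a surrogate context distribution. We then correct the surrogate's value to all orders on a separate fold. The errors of the pilot and of the surrogate enter only through their product.

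The table compares the results for a fixed number of actions, omitting logarithmic factors.

| Work | Contexts | Sufficient number of rewards |
|---|---|---|
| [12] | Gaussian, unknown covariance | $d^{1-c/\log(1/\varepsilon)}$ for fixed $\varepsilon$ |
| [12] | Gaussian, with $d/\varepsilon^4$ unlabeled contexts | $\sqrt d/\varepsilon^2$ |
| [13] | Sub-Gaussian, known moments | $2^{O(1/\varepsilon)}\sqrt d$ |
| Plug-in | Sub-Gaussian, unknown | $d/\varepsilon^2$ |
| Theorem 3 | Sub-Gaussian, unknown | $d/\varepsilon+\sqrt d/\varepsilon^2$ |
| Theorem 3 | Sub-Gaussian, with $d/\varepsilon^2$ unlabeled contexts | $\sqrt d/\varepsilon^2$ |
| Theorem 4 | Sub-Gaussian, unknown | $d^{1-\tilde\Theta(\varepsilon^2)}$ for fixed $\varepsilon$ |

We prove lower bounds that match our upper bounds up to logarithmic factors, even when the covariance is known. The surrogate selection is not computationally efficient, and we show that this is unavoidable under a lattice hardness assumption. Thus, when the context distribution is accessible only through samples, estimating $V^*$ is polynomially easier than learning a policy, but efficient algorithms cannot realize this gain.

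## 2 Preliminary

### 2.1 Linear Contextual Bandit

There are $K\ge2$ actions, and the dimension is $d\ge2$. A context is a matrix $\Phi\in\mathbb R^{K\times d}$ with rows $\phi_1,\dots,\phi_K$, drawn from a distribution $P$. A behavior policy chooses an action $A$ given $\Phi$, and we write $\psi=\phi_A$. The reward $Y$ satisfies
$$\mathbb E[Y\mid\Phi,A]=\langle\psi,\theta\rangle,\qquad \operatorname{Var}(Y\mid\Phi,A)\le1,\qquad\|\theta\|\le1.$$

### 2.2 Optimal Value and Exploitability

For a context distribution $Q$ and a parameter $\vartheta$, define
$$V_Q(\vartheta)=\mathbb E_{\Phi\sim Q}\max_a\langle\phi_a,\vartheta\rangle.$$
Our target is $V^*=V_P(\theta)$.

This quantity is a best-response value. Consider a contextual zero-sum game with payoff $\langle\phi(x,a,b),\theta\rangle$. The exploitability of a profile $(\pi_1,\pi_2)$ is the sum of two optimal values, with rows $\sum_b\pi_2(b\mid x)\phi(x,a,b)$ and $-\sum_a\pi_1(a\mid x)\phi(x,a,b)$, respectively. Our upper bounds never use that $\psi$ is a row of $\Phi$, so they also apply to exploitability.

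## 3 Off-Policy Estimation with an Unknown Context Distribution

We observe $m$ independent rounds $(\Phi,A)$, of which $n\le m$ include the reward. The case $m=n$ is a log with no unlabeled data, and it requires no knowledge of the behavior policy. If that policy is known, each unlabeled context supplies one more round without a reward.

An estimator is *$\varepsilon$-accurate* if $|\hat V-V^*|\le\varepsilon$ with probability at least $3/4$ on every instance satisfying the assumptions below. Let $\mathcal E(n,m,d)$ be the infimum of the achievable $\varepsilon$. Let $n^*(\varepsilon,d)$ be the least $n$ that permits $\varepsilon$-accuracy with $m=n$.

### 3.1 Notation

We write
$$e_n=\min\{1,\sqrt{d/n}\},\qquad e_m=\min\{1,\sqrt{d/m}\},$$
and $\gamma$ denotes the standard normal law. A random vector $X$ is $\tau$-sub-Gaussian if $\mathbb E\exp(\langle X,v\rangle^2/\tau^2)\le2$ for every unit vector $v$.

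**Assumption 1.** The vectors $\phi_1,\dots,\phi_K$ and $\psi$ are $\tau$-sub-Gaussian.

**Assumption 2.** $\Sigma:=\mathbb E[\psi\psi^\top]\succeq\rho I$.

The constants $\tau$ and $\rho$ are known, whereas $P$, $\Sigma$ and $\theta$ are not. We take $\rho\le1$ and $\tau\ge\tau_0$, where $\tau_0$ is a sufficiently large absolute constant. Constants $c,C,C_0,\dots$ depend only on $(\tau,\rho)$ unless stated otherwise. Let $\mathcal Q$ be the class of context distributions with bounded support and $\tau$-sub-Gaussian rows.

We use the following standard facts (see [16]).

- **(F1)** A $\tau$-sub-Gaussian scalar has $L^p$ norm at most $C\tau\sqrt p$. The largest absolute value among $K$ such scalars is $C\tau\sqrt{\log K}$-sub-Gaussian. The centered average of $N$ independent ones is $C\tau/\sqrt N$-sub-Gaussian.
- **(F2)** With probability at least $0.99$, the empirical second-moment matrix of $N$ i.i.d. $\tau$-sub-Gaussian vectors has operator-norm error at most $C\tau^2(\sqrt{d/N}+d/N)$.
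- **(F3)** Suppose a continuous centered process on $\mathbb R^d$ has $s\|\vartheta-\vartheta'\|$-sub-Gaussian increments $U_\vartheta-U_{\vartheta'}$. Then $\mathbb E\sup_{\|\vartheta-\theta_0\|\le R}|U_\vartheta-U_{\theta_0}|\le CsR\sqrt d$.
- **(F4)** If $u$ is uniform on the unit sphere and $v$ is a unit vector, then $\Pr(|\langle u,v\rangle|>t)\le2e^{-dt^2/2}$.

By (F1), for $Q=P$ and for every $Q\in\mathcal Q$,
$$|V_Q(\vartheta)-V_Q(\vartheta')|\le C\sqrt{\log K}\,\|\vartheta-\vartheta'\|.\tag{1}$$

## 4 Off-Policy Value Estimators

We first state the limit that every estimator faces. We then construct an estimator of $V_Q$ for a given $Q$, which Section 5 uses as a component.

### 4.1 Minimax Lower Bound

**Theorem 1 (Minimax lower bound).** *For all $m\ge n\ge1$,*
$$\mathcal E(n,m,d)\ge c\left(\frac{e_ne_m}{\log^{3/4}d}+\min\Big\{1,\frac{d^{1/4}}{\sqrt n}\Big\}\right).$$
*This holds for every behavior policy, even with two actions, known $\Sigma=I$ and Gaussian noise.*

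The second term is the Gaussian barrier of [11, 12]. The first term is the cost of not knowing $P$.

The hard instances are as follows. For a symmetric law $\mu$ with unit variance and a unit vector $u$, let $P_{\mu,u}$ be the law of
$$X=Tu+(I-uu^\top)Z,\qquad T\sim\mu,\quad Z\sim N(0,I_d)\text{ independent}.$$
The two actions have features $X$ and $-X$ and rewards $Y$ and $-Y$. For $K>2$ we duplicate an action. The parameter is $\theta=ru$. Then $\Sigma=I$ and $V^*=r\,\mathbb E_\mu|T|$, and the log of any behavior policy can be generated from the pairs $(X,Y)$. Every $\mu$ that we use has $\mathbb E e^{T^2/4}$ bounded by an absolute constant, so Assumption 1 holds.

The proof, given in Appendix A.1, rests on three lemmas. The first supplies two laws with equal low moments and different values.

**Lemma 1.** *For every integer $q\ge2$, there are symmetric unit-variance laws $\mu_0,\mu_1$ on $[-2\sqrt q,2\sqrt q]$ whose moments agree up to order $2q$, such that*
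$$\mathbb E_{\mu_0}|T|-\mathbb E_{\mu_1}|T|\ge\frac1{128\sqrt q}.$$
*Moreover, $\mathbb E_{\mu_i}e^{T^2/4}\le C$, and $g_i=d\mu_i/d\gamma$ satisfies $\|g_i\|_{L^2(\gamma)}^2\le C\sqrt q$, with $C$ absolute.*

The second shows that matching moments hides the difference even when the data reveal a good deal about $u$. We call
$$S=\sqrt J\,u+Z_0$$
a *hint of strength $J$*, where $Z_0\sim N(0,I_d)$ is independent of $u$ and of the samples.

**Lemma 2.** *Let $u$ be uniform on the sphere. Under hypothesis $i\in\{0,1\}$, we observe a hint of strength $J$ and $m$ pairs $(X,Y)$. Given $u$, the pairs are i.i.d. with density $L_i(\langle X,u\rangle,Y)$ relative to a probability law $N(0,I_d)\otimes\nu$. Suppose that:*

1. *$\|L_i\|^2_{L^2(\gamma\otimes\nu)}\le e^\kappa$ for $i=0,1$;*
2. *for every $y$, the function $L_1(\cdot,y)-L_0(\cdot,y)$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree below $k$.*

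*If $t\in(0,1)$ and $dt^2\ge4(J+m\kappa)$, then the total variation distance between the two observation laws is at most*
$$m\,e^{\kappa/2}\big(t^k+2e^{-dt^2/8}\big)^{1/2}.$$

The third converts a hint into rewards.

**Lemma 3.** *There is an explicit $r\in[ce_n,1]$ with the following property. From $X_1,\dots,X_n\sim P_{\mu,u}$ and a hint of strength $d/32$, a polynomial-time procedure that knows neither $\mu$ nor $u$ generates rewards $Y_j=r\langle X_j,u\rangle+N(0,1)$ with independent noises, up to total variation error $0.01$.*

### 4.2 Debiased Value Estimator

We replace the maximum by a function whose derivatives grow at most geometrically.

**Lemma 4.** *For every $W>0$, there is a smooth $f:\mathbb R^K\to\mathbb R$ such that, for all $z$ and all $k\ge1$,*
$$\Big|f(z)-\max_az_a\Big|\le\frac{CK\log K}{W},\qquad\sum_{a_1,\dots,a_k}|\partial_{a_1}\cdots\partial_{a_k}f(z)|\le W^{k-1}.$$

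Fix $Q\in\mathcal Q$ and a pilot $\theta_0$, and put $F(\vartheta)=\mathbb E_Qf(\Phi\vartheta)$. Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors with mean $\bar\xi$, which we call *scores*. Draw an independent $N\sim\operatorname{Poisson}(\lambda)$ and define
$$\hat F_Q=\sum_{I\subseteq\{1,\dots,N\}}\lambda^{-|I|}\,\nabla^{|I|}F(\theta_0)[\xi_j:j\in I].\tag{2}$$
The empty set contributes the plug-in value, and the singletons contribute the usual first-order correction. The larger sets remove the higher-order bias.

**Theorem 2 (Error of the debiased value estimator).** *Suppose that $\mathbb E[\xi\xi^\top]\preceq\Upsilon I$. Choose $W^2=c\lambda/(\Upsilon\sqrt d)$ with a sufficiently small constant $c$. Then*
$$\mathbb E\big(\hat F_Q-V_Q(\theta_0+\bar\xi)\big)^2\le C\,\Upsilon\,(K\log K)^2\,\frac{\sqrt d}{\lambda}.$$

The proof is in Appendix A.2.

### 4.3 Other Candidate Estimators

**Plug-in estimator.** Evaluating the empirical version of $V_P$ at an independent least-squares estimate takes polynomial time. By (1), its error is $O(\sqrt{\log K}\,e_n)$.

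**Debiasing with the empirical distribution.** One might use the empirical context distribution as $Q$ in (2). This distribution is generally not $O(1)$-sub-Gaussian unless $m$ is exponential in $d$. Theorem 2 relies on two independent contexts having inner products of order $\sqrt d$. Two empirical draws coincide with probability $1/m$, and their inner product is then of order $d$. For this reason we use a surrogate distribution.

## 5 Off-Policy Optimal-Value Estimator

Given the pilot $\theta_0$, define the value difference
$$\Delta_Q(\vartheta)=V_Q(\vartheta)-V_Q(\theta_0).$$
In Algorithm 1, the constants $C_0,C_1,C_2$ are those of Lemma 6 below.

> **Algorithm 1: Optimal-value estimator with a surrogate distribution**
>
> 1. If $n<C_0$ or $m<C_0d$, return $0$.
> 2. Form folds $\mathcal D_1$ and $\mathcal D_3$, each with $\lfloor n/3\rfloor$ rewarded rounds. Put all remaining rounds in $\mathcal D_2$.
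> 3. If $n\ge C_0d$, let $\theta_0$ be the least-squares estimate on $\mathcal D_1$, projected onto the unit ball. Otherwise let $\theta_0=0$. Put $R=C_1e_n$.
> 4. From $\mathcal D_2$, compute the empirical context distribution $\bar P$ and the empirical second-moment matrix $\hat\Sigma$ of $\psi$.
> 5. Select $\hat Q\in\mathcal Q$ that minimizes, within $1/m$,
> $$\operatorname{disc}(Q)=\sup_{\|\vartheta-\theta_0\|\le R}|\Delta_Q(\vartheta)-\Delta_{\bar P}(\vartheta)|.$$
> 6. On $\mathcal D_3$, compute the scores $\xi_j=\hat\Sigma^{-1}\psi_j(Y_j-\langle\psi_j,\theta_0\rangle)$. Compute (2) with $\lambda=|\mathcal D_3|/2$ and $\Upsilon=C_2$. If $\hat\Sigma$ is singular or $N>|\mathcal D_3|$, return $0$.
> 7. Return $\hat V=V_{\bar P}(\theta_0)+\hat F_{\hat Q}-V_{\hat Q}(\theta_0)$.

Step 5 can be made measurable by restricting it to a countable subclass, because the continuous functions on a ball form a separable space.

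**Theorem 3 (Estimation error bound).** *For all $m\ge n\ge1$, with probability at least $0.9$,*
$$|\hat V-V^*|\le C\left(\sqrt{\log K}\;e_ne_m+K\log K\,\frac{d^{1/4}}{\sqrt n}\right).$$

No margin condition is needed. For fixed $K$, the constant estimate $0$ has bounded error, so Theorems 1 and 3 determine $\mathcal E(n,m,d)$ within a factor $O(\log^{3/4}d)$. In particular,
$$\mathcal E(n,m,d)=\tilde\Theta\left(\frac d{\sqrt{nm}}+\frac{d^{1/4}}{\sqrt n}\right)\qquad\text{for }m\ge n\ge d.$$
Setting $m=n$ in the two theorems and solving for $n$ gives the following.

**Corollary 1.** *For fixed $K$ and $\varepsilon\le c/\log^{3/4}d$,*
$$c\left(\frac d{\varepsilon\log^{3/4}d}+\frac{\sqrt d}{\varepsilon^2}\right)\le n^*(\varepsilon,d)\le C_K\left(\frac d\varepsilon+\frac{\sqrt d}{\varepsilon^2}\right).$$

*Proof sketch of Theorem 3.* Both nuisance errors are multiplied by the pilot error.

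**Uniform concentration of the value differences.** The surrogate only has to reproduce value differences on a ball of radius $R$.

**Lemma 5.** *Given $\mathcal D_1$, with probability at least $0.98$, we have $|V_{\bar P}(\theta_0)-V_P(\theta_0)|\le C\sqrt{(\log K)/m}$ and*
$$\sup_{\|\vartheta-\theta_0\|\le R}|\Delta_{\hat Q}(\vartheta)-\Delta_P(\vartheta)|\le CR\sqrt{\frac{d\log K}m}+\frac1m.$$

**Double robustness of the scores.** The bias of the scores is the product of the covariance error and the pilot error.

**Lemma 6.** *There are $C_0,C_1,C_2$ such that the following holds when $n\ge C_0$ and $m\ge C_0d$. With probability at least $0.97$ over $\mathcal D_1$ and $\mathcal D_2$, the matrix $\hat\Sigma$ is invertible and*
$$\|\theta_0-\theta\|\le R,\qquad\|\theta_0+\bar\xi-\theta\|\le Ce_ne_m,\qquad\mathbb E[\xi\xi^\top]\preceq C_2I.$$
*Here the moments of the scores are conditional on these two folds.*

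Theorem 2 handles the remaining randomness in $\mathcal D_3$. Appendix A.3 combines the three bounds.

## 6 Estimation with Fewer Samples than Dimensions

Corollary 1 does not cover constant accuracy. In that regime a sublinear log suffices, although $\sqrt d$ rounds do not.

**Theorem 4 (Sample complexity at fixed accuracy).** *Fix $K$ and $0<\varepsilon\le1/1800$. For all sufficiently large $d$,*
$$d^{\,1-C\varepsilon^2}\le n^*(\varepsilon,d)\le d^{\,1-c_K\varepsilon^2/\log(1/\varepsilon)}.$$
*If $\Sigma$ is known, the lower bound still holds, and the upper bound improves to $d^{\,1-c_K\varepsilon^2}$.*

The estimator applies a polynomial of degree $O(1/\varepsilon^2)$ to independent runs of stochastic gradient descent. The lower bound uses Lemmas 1 and 2 with binomial rewards, whose noise is sub-Gaussian but depends on the context. The proof is in Appendix A.4.

## 7 Computationally Efficient Estimators

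We now show that the search in Step 5 has no efficient substitute. We use the continuous learning with errors (CLWE) problem and the customary real-arithmetic convention.

**Assumption 3.** Let $w$ be uniform on the unit sphere of $\mathbb R^\ell$, and put $\omega=\sqrt{8\pi\ell}$. Consider i.i.d. samples $(x,\zeta)$ with $x\sim N(0,I_\ell)$. No $\operatorname{poly}(\ell)$-time algorithm distinguishes the following cases with advantage at least $1/3$ for all large $\ell$:

- *Structured:* $\zeta=\omega\langle x,w\rangle+N(0,1)\pmod{2\pi}$.
- *Null:* $\zeta$ is uniform on $[0,2\pi)$ and independent of $x$.

In the normalization of Bruna et al. [3], this is CLWE with frequency $2\sqrt\ell$ and noise width $1/\sqrt{2\pi}$. They prove that an efficient distinguisher would give a polynomial-time quantum algorithm for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors.

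**Theorem 5 (Lower bound for efficient estimators).** *Suppose that Assumption 3 holds. Fix $\delta\in(0,1)$ and polynomially bounded, efficiently computable sample sizes $n(d)\le m(d)$. No polynomial-time estimator is $d^{-\delta}e_n$-accurate for all large $d$. This holds even with two actions, known $\Sigma=I$ and Gaussian noise.*

For example, take $\varepsilon=d^{-1/2}$. Then $O(d^{3/2})$ logged rounds suffice statistically. For every constant $a>0$, however, no efficient estimator succeeds with $d^{2-a}$ rewards, even with polynomially many unlabeled contexts. The proof is in Appendix A.5.

## 8 Related Work

The closest studies are [12] and [13], which build on the estimation of explained variance in linear regression [8, 11]. The lower bound of [11] for unknown covariance has the form $d^{1-O(1/\log(1/\varepsilon))}$. Theorem 4 gives the stronger bound $d^{1-O(\varepsilon^2)}$, even with known covariance, by using non-Gaussian contexts.

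Lee et al. [13] also conjectured that their exponential dependence on $1/\varepsilon$ is necessary. With enough unlabeled contexts, Theorem 3 has no such factor, while Theorem 5 exhibits a computational obstacle. Their estimator assumes bounded mean rewards, and our model does not impose this condition.

Cross-fitting and product-form bias are standard in doubly robust estimation [5]. Uniform concentration of value differences was developed for policy learning in [17] and applied to best-response values in [1]. Inference on optimal values under margin-type conditions is studied in [15]. Our bounds allow arbitrary mass near ties.

Estimating a nonsmooth functional through an unbiased estimator of an approximation, with lower bounds from moment matching, goes back to [4, 14]. Higher-order bias reduction is studied in [10]. Formula (2) is a version of the Poisson estimator [2], and Step 5 is a minimum-distance projection in the sense of [9].

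Hidden-direction distributions were used for statistical-query lower bounds in [7]. Lemma 2 is information-theoretic and allows partial knowledge of the direction. Rejection sampling from CLWE is due to [3], and CLWE has been used to prove hardness of agnostic ReLU regression [6]. Our reduction must also produce well-specified linear rewards along the hidden direction, which it does through Lemma 3.

## 9 Conclusion

We determined, up to logarithmic factors, the minimax error of optimal-value estimation with an unknown sub-Gaussian context distribution. It is the sum of a Gaussian term and a product of two nuisance errors. We also showed, under the CLWE assumption, that efficient estimators cannot improve polynomially on the plug-in error. The factor $\log^{3/4}d$ in Theorem 1, the factor $\log(1/\varepsilon)$ in Theorem 4, and the optimal dependence on $K$ remain open.

## A Proofs of Theorems

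The statistical lower bounds use the following observation. Suppose that $V^*$ is constant under each of two priors, and that the two constants differ by more than $2\varepsilon$. An $\varepsilon$-accurate estimator then forces the total variation distance between the data laws to be at least $1/2$.

We write $h_l$ for the orthonormal Hermite polynomials. For $X\sim N(0,I_d)$ and unit vectors $u,u'$,
$$\mathbb E\big[h_l(\langle X,u\rangle)\,h_{l'}(\langle X,u'\rangle)\big]=\mathbf 1\{l=l'\}\,\langle u,u'\rangle^l.\tag{3}$$

### A.1 Proof of Theorem 1

**The second term.** Let $X\sim N(0,I_d)$. Under the first prior, $\theta=0$ and the noise is $N(0,1)$. Under the second, $\theta=ru$ with $u$ uniform, and the noise is $N(0,1-r^2)$. Here $r^2=c\min\{1,\sqrt d/n\}$ with $c\le1/2$.

By Mehler's formula, the likelihood ratio of one pair is $\sum_lr^lh_l(\langle X,u\rangle)h_l(Y)$. Rounds without rewards have the same law under both priors. By (3), for independent uniform $u,u'$,
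$$1+\chi^2=\mathbb E\big(1-r^2\langle u,u'\rangle\big)^{-n}\le\mathbb E\exp\big(2c\sqrt d\,|\langle u,u'\rangle|\big).$$
By (F4), this is at most $5/4$ for small $c$. The total variation distance is therefore at most $1/4$. The two values are $0$ and $r\sqrt{2/\pi}$, which gives the second term.

**The first term.** If $d$ is bounded by a constant, or if $m>d^2$, the first term is at most a constant times the second. We may therefore assume that $d$ is large and $m\le d^2$.

Apply Lemma 1 with $q=\lceil5\log d\rceil$. Put
$$\eta=c\,e_mq^{-1/4},\qquad\tilde\mu_i=(1-\eta)\gamma+\eta\mu_i.$$
Under prior $i$, the direction $u$ is uniform, the contexts follow $P_{\tilde\mu_i,u}$, the noise is $N(0,1)$, and $\theta=ru$ with $r$ from Lemma 3.

The densities $L_i=1-\eta+\eta g_i$ satisfy
$$\|L_i\|_2^2=1+\eta^2(\|g_i\|_2^2-1)\le e^\kappa,\qquad\kappa=e_m^2/32,$$
when $c$ is small. Apply Lemma 2 to the $m$ contexts, with a trivial $Y$ coordinate, $J=d/32$, $k=2q$ and $t=1/2$. Its condition holds because $J+m\kappa\le d/16$. The distance between the two laws of the contexts and the hint is at most
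$$2d^2\big(4^{-q}+2e^{-d/32}\big)^{1/2}=o(1).$$

By Lemma 3, the distance between the bandit data laws is at most $0.02+o(1)$. The two values differ by at least
$$\frac{r\eta}{128\sqrt q}\ge\frac{c\,e_ne_m}{\log^{3/4}d}.$$
The larger of the two lower bounds is at least half their sum. ∎

### A.2 Proof of Theorem 2

Put $\theta_1=\theta_0+\bar\xi$, $M=\mathbb E[\xi\xi^\top]$ and $G_k=\nabla^kF(\theta_0)$. We have
$$\nabla^kF(\vartheta)=\mathbb E_Q\sum_{a_1,\dots,a_k}\partial_{a_1}\cdots\partial_{a_k}f(\Phi\vartheta)\;\phi_{a_1}\otimes\cdots\otimes\phi_{a_k}.\tag{4}$$
Since $Q$ has bounded support, Lemma 4 bounds the Euclidean norm of (4) by $b^k$ for some finite $b$, uniformly in $\vartheta$ and $k\ge1$. Thus $F$ and its derivatives equal their Taylor series, and the expansions below converge absolutely.

**Mean.** Because $\mathbb E\binom Nk=\lambda^k/k!$,
$$\mathbb E\hat F_Q=\sum_{k\ge0}\frac{G_k[\bar\xi^{\otimes k}]}{k!}=F(\theta_1).$$

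**Variance.** For $k$-tensors, write $\langle U,U'\rangle_M=\langle U,M^{\otimes k}U'\rangle$. Consider a pair $(I,I')$ with $|I\cap I'|=k$, $|I\setminus I'|=i$ and $|I'\setminus I|=j$. Its contribution to $\mathbb E\hat F_Q^2$ is
$$\lambda^{-2k-i-j}\big\langle G_{k+i}[\bar\xi^{\otimes i}],\,G_{k+j}[\bar\xi^{\otimes j}]\big\rangle_M.$$
The expected number of such pairs is $\lambda^{k+i+j}/(k!\,i!\,j!)$. Summing over $i$ and $j$ produces two Taylor series for $\nabla^kF(\theta_1)$. The term $k=0$ is the squared mean, so
$$\operatorname{Var}\hat F_Q=\sum_{k\ge1}\frac{\|\nabla^kF(\theta_1)\|_M^2}{\lambda^k\,k!}.\tag{5}$$

Let $\Phi'$ be an independent copy of $\Phi\sim Q$. By (4) and Lemma 4,
$$\|\nabla^kF(\theta_1)\|_M^2\le W^{2k-2}\,\mathbb E\max_{a,a'}|\phi_a^\top M\phi'_{a'}|^k.$$
Given $\Phi'$, (F1) bounds the $L^k$ norm of $\phi_a^\top M\phi'_{a'}$ by $C\Upsilon\sqrt k\,\|\phi'_{a'}\|$. Applying (F1) to each coordinate and using Minkowski's inequality bounds the $L^k$ norm of $\|\phi'_{a'}\|$ by $C\sqrt{kd}$. Since $k^k\le e^kk!$,
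$$\mathbb E\max_{a,a'}|\phi_a^\top M\phi'_{a'}|^k\le K^2\,k!\,(C\Upsilon\sqrt d)^k.$$
Substituting into (5), our choice of $W$ gives
$$\operatorname{Var}\hat F_Q\le\frac{K^2}{W^2}\sum_{k\ge1}\Big(\frac{C\Upsilon W^2\sqrt d}\lambda\Big)^k\le\frac{K^2}{W^2}.$$
Finally, $|F(\theta_1)-V_Q(\theta_1)|\le CK(\log K)/W$ by Lemma 4. ∎

### A.3 Proof of Theorem 3

If the algorithm stops in Step 1, the claim follows from $|V^*|\le C\sqrt{\log K}$. Otherwise, put $\theta_1=\theta_0+\bar\xi$ and write
$$
\begin{aligned}
\hat V-V^*={}&\big[\hat F_{\hat Q}-V_{\hat Q}(\theta_1)\big]+\big[V_{\hat Q}(\theta_1)-V_{\hat Q}(\theta)\big]\\
&+\big[\Delta_{\hat Q}(\theta)-\Delta_P(\theta)\big]+\big[V_{\bar P}(\theta_0)-V_P(\theta_0)\big].
\end{aligned}
$$
Condition on folds $\mathcal D_1,\mathcal D_2$ for which the conclusions of Lemmas 5 and 6 hold. This fixes $\hat Q$. Extend the scores to an infinite i.i.d. sequence. By Chebyshev's inequality, $\Pr(N>2\lambda)\le1/\lambda\le0.01$ when $C_0$ is large.

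The four brackets are bounded as follows.

- The first is at most $CK(\log K)d^{1/4}/\sqrt n$ with probability $0.99$, by Theorem 2.
- The second is at most $C\sqrt{\log K}\,e_ne_m$, by (1) and Lemma 6.
- The third is at most $C\sqrt{\log K}\,e_ne_m+1/m$, by Lemma 5 and $\|\theta-\theta_0\|\le R$.
- The fourth is at most $C\sqrt{(\log K)/m}$, by Lemma 5.

Since $m\ge n$, their sum has the stated form. The total failure probability is at most $0.07$. ∎

### A.4 Proof of Theorem 4

**Lower bound.** Put $q=\lfloor(600\varepsilon)^{-2}\rfloor\ge9$, and take $\mu_0,\mu_1$ from Lemma 1. Under prior $i$, let $u$ be uniform, $X\sim P_{\mu_i,u}$ and $\theta=u/2$. Given $T=\langle X,u\rangle$, let
$$Y=\frac{2B-q}{\sqrt q},\qquad B\sim\operatorname{Binomial}\Big(q,\ \frac12+\frac T{4\sqrt q}\Big).$$
This reward has conditional mean $T/2$ and conditional variance at most $1$. Each probability $p(y\mid T)$ is a polynomial of degree $q$ in $T$.

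Let $\nu$ be uniform on the $q+1$ possible rewards. Then
$$L_i(T,y)=(q+1)\,g_i(T)\,p(y\mid T).$$
Since the moments of $\mu_0$ and $\mu_1$ agree up to order $2q$, Lemma 2 applies with $k=q$, $J=0$ and some $\kappa\ge1$ depending only on $q$.

Suppose that $m=n\le d^{1-8/q}$. Take $t^2=4\kappa d^{-8/q}$, which is below $1$ for large $d$. The total variation distance is at most
$$C_q\,d\,\Big(d^{-4}+\exp\big(-d^{1-8/q}/2\big)\Big)^{1/2}=o(1).$$
The values differ by at least $1/(256\sqrt q)>2\varepsilon$. Hence $n^*(\varepsilon,d)>d^{1-8/q}\ge d^{1-C\varepsilon^2}$.

**Upper bound.** In this part, constants may depend on $K$, and $C_\varepsilon$ may also depend on $\varepsilon$.

*Step 1: Polynomial approximation.* Take $f$ from Lemma 4 with $W=C/\varepsilon$, so that its error is at most $\varepsilon/4$. Let $f_k$ be its Taylor polynomial of degree $k$ at $0$. For $\|\vartheta\|\le1$, (F1) gives
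$$\mathbb E|f(\Phi\vartheta)-f_k(\Phi\vartheta)|\le\frac{W^k\,\mathbb E\|\Phi\vartheta\|_\infty^{k+1}}{(k+1)!}\le\frac1W\Big(\frac{CW}{\sqrt{k+1}}\Big)^{k+1}.$$
This is at most $\varepsilon/4$ for $k=\lceil C'/\varepsilon^2\rceil$ with $C'$ large.

*Step 2: Independent parameter estimates.* Let
$$H=\lceil C\log(1/\varepsilon)\rceil,\qquad n=\lceil d^{1-1/(4kH)}\rceil.$$
Split half of the log into $kH$ batches of size $b=\lfloor n/(2kH)\rfloor$. Run $k$ independent copies of the following recursion for $H$ steps, using a fresh batch at each step:
$$\vartheta_0=0,\qquad\vartheta_{t+1}=\vartheta_t+\frac1{\tau^2b}\sum_{j\in\text{batch}}\psi_j\big(Y_j-\langle\psi_j,\vartheta_t\rangle\big).$$
Call the outputs $\vartheta^{(1)},\dots,\vartheta^{(k)}$. Their common mean is
$$\bar\theta=\theta-(I-\Sigma/\tau^2)^H\theta.$$
Since $\rho I\preceq\Sigma\preceq\tau^2I$, we have $\|\bar\theta\|\le1$. By (1) and the choice of $H$, we also have $|V_P(\bar\theta)-V^*|\le\varepsilon/4$.

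Let $\Gamma_t=\operatorname{Cov}(\vartheta_t)$. By (F1), the conditional covariance of one step is at most $Cb^{-1}(1+\|\vartheta_t-\theta\|^2)I$. Moreover, $\mathbb E\|\vartheta_t-\theta\|^2\le1+d\|\Gamma_t\|$. The law of total covariance gives
$$\|\Gamma_{t+1}\|\le\|\Gamma_t\|+Cb^{-1}\big(2+d\|\Gamma_t\|\big).$$
With $s=2(1+Cd/b)^H$, it follows that
$$\|\Gamma_H\|\le s/d,\qquad\mathbb E\|\vartheta_H\|^2\le s.\tag{6}$$

*Step 3: Estimating the monomials.* For each monomial $z_{a_1}\cdots z_{a_l}$ of $f_k$, average $\prod_{j\le l}\langle\phi_{a_j},\vartheta^{(j)}\rangle$ over the other half of the log. This is unbiased for $\mathbb E\prod_{j\le l}\langle\phi_{a_j},\bar\theta\rangle$.

Condition on the $k$ outputs. By Hölder's inequality, (F1) and (6), the expected conditional variance is at most $C_\varepsilon s^k/n$. The conditional mean is a multilinear form $\Lambda[\vartheta^{(1)},\dots,\vartheta^{(l)}]$ satisfying
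$$|\Lambda[v_1,\dots,v_l]|\le C_\varepsilon\prod_j\|v_j\|.$$
By the Efron–Stein inequality and (6), its variance is at most $C_\varepsilon s^{l-1}\cdot s/d$.

The number of monomials and their coefficients do not depend on $d$. We therefore obtain an unbiased estimator of $\mathbb Ef_k(\Phi\bar\theta)$ with variance at most
$$C_\varepsilon\frac{(d/n)^{kH}}n\le C_\varepsilon d^{-1/2}.$$
Its bias for $V^*$ is at most $3\varepsilon/4$, so it is $\varepsilon$-accurate for large $d$. Since $kH=O(\varepsilon^{-2}\log(1/\varepsilon))$, the upper bound follows.

If $\Sigma$ is known, replace each run by $\Sigma^{-1}b^{-1}\sum_j\psi_jY_j$. This has mean $\theta$ and satisfies (6) with $H=1$. ∎

### A.5 Proof of Theorem 5

Suppose that such an estimator exists. Given CLWE samples in dimension $\ell$, put $d=\lceil\ell^{2/\delta}\rceil$. The estimator then has error at most $e_n/\ell^2$. We build a bandit instance from the samples. In the null case, let $w$ be an independent uniform vector that is used only in the analysis.

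**Step 1: Generating a hint.** Draw a uniform $u_0$ and a hint $S$ of strength $d/32$ for $u_0$. Put $v=S/\|S\|$ and $\alpha=\langle u_0,v\rangle$. Then $\alpha^2\to1/33$ in probability. Abort if $\alpha^2>3/4$.

Draw a uniformly random orthonormal frame $(O,v')$ in $v^\perp$, where $O$ has $\ell$ columns and $v'$ is one more vector. Define
$$u_1=\alpha v+\sqrt{3/4-\alpha^2}\,v',\qquad u=u_1+\tfrac12Ow.$$
The reduction knows $u_1$ but not $u$. Given $(S,\alpha)$, both $u_0$ and $u$ are uniform among unit vectors whose inner product with $v$ is $\alpha$. Hence $(u,S)$ has the law of $(u_0,S)$, up to the $o(1)$ probability of aborting. In other words, $S$ is a hint for $u$.

**Step 2: Generating contexts.** For each sample $(x,\zeta)$, draw a fresh $Z\sim N(0,I_d)$ and set
$$X=Ox+(I-OO^\top)Z,\qquad\zeta'=\zeta+2\omega\langle X,u_1\rangle.$$
Given $w$ and all variables of Step 1, $X$ is standard Gaussian. Accept $X$ with probability $(1+\cos\zeta')/2$.

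In the null case, the accepted vectors remain standard Gaussian. In the structured case, $\zeta'=2\omega\langle X,u\rangle+N(0,1)$ modulo $2\pi$. The accepted vectors are then i.i.d. from $P_{\mu,u}$, where
$$\frac{d\mu}{d\gamma}(t)=\frac{1+e^{-1/2}\cos(2\omega t)}{1+e^{-1/2}e^{-2\omega^2}}.$$
In both cases their conditional law depends only on $u$, so they are independent of $S$ given $u$. The acceptance probability is at least $1/2$. Thus $m\ell$ samples yield $m$ contexts with probability $1-o(1)$.

The law $\mu$ is symmetric, has density at most $2$ relative to $\gamma$, and has variance $1-e^{-\Omega(\ell)}$. Mixing it with weight $e^{-\Omega(\ell)}$ of the uniform law on $\{\pm2\}$ makes the variance exactly $1$. This changes the law of all $m$ contexts by $o(1)$ in total variation, and it changes $\mathbb E|T|$ by $e^{-\Omega(\ell)}$. We may therefore analyze an instance with $\Sigma=I$.

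**Step 3: Generating rewards and deciding.** Apply Lemma 3 to obtain $n$ rewards for $\theta=ru$. In the null case, $V^*=r\sqrt{2/\pi}$, which the reduction knows. For the structured case, repeated integration by parts gives
$$\int|t|\cos(2\omega t)\,d\gamma(t)=-\frac{\sqrt{2/\pi}}{4\omega^2}+O(\omega^{-3}).$$
The structured value is therefore smaller by at least $cr/\ell\ge c'e_n/\ell$.

For large $\ell$, this gap exceeds $2e_n/\ell^2$. Declare "null" exactly when the estimate is within $e_n/\ell^2$ of $r\sqrt{2/\pi}$. This test is correct with probability at least $0.74-o(1)$ in each case, and it runs in time $\operatorname{poly}(\ell)$. Its advantage is at least $0.48-o(1)$, contradicting Assumption 3. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

For $|j|\le q$, put $\beta_j=\binom{2q}{q+j}/\binom{2q}q$. These numbers decrease in $|j|$, and $\beta_1\ge1/2$. Also,
$$\beta_j=\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{q+i}\Big)\le e^{-j^2/(2q)}.$$
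With $s=1/(2\sqrt q)$, define the symmetric signed measure
$$\sigma=\sum_{0<|j|\le q}(-1)^j\frac{\beta_j}{j^2}\Big(\delta_{js}-\tfrac14\delta_{2js}-\tfrac34\delta_0\Big).$$
It is supported on $[-\sqrt q,\sqrt q]$.

Its moments of orders $0$ and $2$ vanish term by term, and its first moment vanishes by symmetry. For $3\le l\le2q$, its $l$th moment is
$$s^l(1-2^{l-2})\sum_{|j|\le q}(-1)^j\beta_j\,j^{l-2}.$$
This is zero because a finite difference of order $2q$ annihilates polynomials of lower degree. The alternating-series bound and the estimate on $\beta_j$ give
$$\int|t|\,d\sigma=s\sum_{j=1}^q\frac{(-1)^j\beta_j}j\le-s\Big(\beta_1-\frac{\beta_2}2\Big)\le-\frac s4,\qquad\int e^{t^2/2}\,d|\sigma|\le\sum_{j\ne0}\frac2{j^2}<7.$$

The Jordan parts $\sigma_+$ and $\sigma_-$ thus have equal masses and equal second moments, each at most $7/2$. Let $U$ be the uniform law on $[-s/64,s/64]$, and set
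$$\mu_0=(\sigma_-/8+\pi)*U,\qquad\mu_1=(\sigma_+/8+\pi)*U.$$
Here $\pi$ is a symmetric measure on two points $\pm t_0$. We choose its mass to make the total mass $1$, and we choose $t_0$ to make the variance $1$. The preceding bounds show that this is possible with $t_0\le\sqrt2$.

The support and moment claims follow, since $\mu_1-\mu_0=(\sigma*U)/8$. For the gap,
$$\mathbb E_{\mu_0}|T|-\mathbb E_{\mu_1}|T|\ge\frac18\Big(\frac s4-\frac{7s}{64}\Big)\ge\frac s{64}=\frac1{128\sqrt q}.$$

Finally, $(|t|+1)^2/4\le t^2/2+1/2$. Hence the integral of $e^{T^2/4}$ under $\delta_t*U$ is at most $Ce^{t^2/2}$. Likewise, the density of $\delta_t*U$ relative to $\gamma$ has $L^2(\gamma)$ norm at most $Cs^{-1/2}e^{t^2/2}$. Integrating against $\sigma_\pm/8+\pi$, and using Minkowski's inequality for the norm, proves the remaining claims. ∎

### B.2 Proof of Lemma 2

For $0\le j\le m$, consider the hybrid in which the first $j$ pairs follow $L_1$ and the others follow $L_0$. We bound the distance between hybrids $j-1$ and $j$.

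Let $\mathcal R$ consist of the hint and all pairs except the $j$th. The law of $(u,\mathcal R)$ is the same in both hybrids. Put $D=L_1-L_0$ and $D_u(X,Y)=D(\langle X,u\rangle,Y)$. Let $u'$ be a conditionally independent copy of $u$ given $\mathcal R$. With norms taken under $N(0,I_d)\otimes\nu$, the distance is
$$\tfrac12\,\mathbb E\big\|\mathbb E[D_u\mid\mathcal R]\big\|_1\le\tfrac12\Big(\mathbb E\big\|\mathbb E[D_u\mid\mathcal R]\big\|_2^2\Big)^{1/2}=\tfrac12\big(\mathbb E\langle D_u,D_{u'}\rangle\big)^{1/2}.$$
The Hermite expansion of $D(\cdot,y)$ has no terms of degree below $k$. By (3),
$$|\langle D_u,D_{u'}\rangle|\le\|D\|_2^2\,|\langle u,u'\rangle|^k\le4e^\kappa|\langle u,u'\rangle|^k.$$

It remains to control $\langle u,u'\rangle$. Consider a reference experiment in which $u$ is uniform and independent of $\mathcal R$, the hint is $N(0,I_d)$, and the pairs follow $N(0,I_d)\otimes\nu$. Draw $u'$ from the same posterior kernel given $\mathcal R$, extended arbitrarily where it is undefined. In this experiment, $u$ and $u'$ are independent.

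The likelihood ratio of the true law of $(u,\mathcal R,u')$ to the reference law has second moment at most $e^{J+m\kappa}$. Cauchy–Schwarz and (F4) give
$$\Pr(|\langle u,u'\rangle|>t)\le\big(2e^{J+m\kappa-dt^2/2}\big)^{1/2}\le2e^{-dt^2/8}.$$
Thus $\mathbb E|\langle u,u'\rangle|^k\le t^k+2e^{-dt^2/8}$. Summing over $j$ proves the lemma. ∎

### B.3 Proof of Lemma 3

Let $\mathbf X$ be the matrix with rows $X_1,\dots,X_n$. By (F2), there is $B=C(n+d)$, with $C\ge1$, such that $\|\mathbf X\|_{\rm op}^2\le B$ with probability at least $0.99$. On this event, draw $Z'\sim N(0,I_n)$ and output
$$\mathbf Y=B^{-1/2}\,\mathbf XS+(I-\mathbf X\mathbf X^\top/B)^{1/2}Z'.$$
Given $u$ and all contexts, this vector is Gaussian with mean $r\mathbf Xu$ and covariance $I_n$, where $r=\sqrt{d/(32B)}\in[ce_n,1]$. ∎

### B.4 Proof of Lemma 4

Put $p=\lceil\log(2K)\rceil\ge2$. Let $\chi$ be the probability density proportional to $(\sin x/x)^{2p}$. Its Fourier transform is supported on $[-2p,2p]$, so Bernstein's inequality for band-limited functions gives $\|\chi^{(j)}\|_1\le(2p)^j$ for all $j$.

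Let $U\in\mathbb R^K$ have i.i.d. coordinates with density $\chi$, and define
$$f(z)=\mathbb E\max_a(z_a+sU_a),\qquad s=2pK/W.$$
We have
$$\mathbb E|U_1|^p\le\frac{\int\min\{1,|x|^{-p}\}\,dx}{2(\sin1)^{2p}}\le2(\sin1)^{-2p}.$$
Therefore $\mathbb E\|U\|_\infty\le(2K)^{1/p}/\sin^21\le4$, and $|f(z)-\max_az_a|\le4s$.

To bound a derivative of order $k$, put $\partial_{a_1}$ on the maximum and the other $k-1$ derivatives on the density of $sU$. The differentiated density has $L^1$ norm at most $(2p/s)^{k-1}=(W/K)^{k-1}$. Almost everywhere, $\sum_{a_1}|\partial_{a_1}\max_az_a|=1$. Summing over $a_1$ and then over the $K^{k-1}$ choices of the other indices gives $W^{k-1}$. ∎

### B.5 Proof of Lemma 5

Put $U_\vartheta=V_{\bar P}(\vartheta)-V_P(\vartheta)$. For each context,
$$\Big|\max_a\langle\phi_a,\vartheta\rangle-\max_a\langle\phi_a,\vartheta'\rangle\Big|\le\max_a|\langle\phi_a,\vartheta-\vartheta'\rangle|.$$
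Since $|\mathcal D_2|\ge m/3$, (F1) shows that $U_\vartheta-U_{\vartheta'}$ is $C\sqrt{(\log K)/m}\,\|\vartheta-\vartheta'\|$-sub-Gaussian.

Because $U_0=0$ and $\|\theta_0\|\le1$, the first claim holds with probability $0.99$. By (F3) and Markov's inequality, with probability $0.99$,
$$\operatorname{disc}(P)=\sup_{\|\vartheta-\theta_0\|\le R}|U_\vartheta-U_{\theta_0}|\le CR\sqrt{d(\log K)/m}.$$

For $\Phi\sim P$, the law of $\Phi\,\mathbf 1\{\|\Phi\|\le b\}$ belongs to $\mathcal Q$. As $b\to\infty$, its value function converges to $V_P$ uniformly on bounded sets. Hence $\operatorname{disc}(\hat Q)\le\operatorname{disc}(P)+1/m$. The triangle inequality bounds the required supremum by $2\operatorname{disc}(P)+1/m$. ∎

### B.6 Proof of Lemma 6

If $n<C_0d$, then $\|\theta_0-\theta\|\le1\le\sqrt{C_0}\,e_n$. Otherwise, for large $C_0$, (F2) shows that the empirical second-moment matrix on $\mathcal D_1$ is at least $\rho I/2$ with probability $0.99$. Conditional on such a design, least squares has mean squared error at most $2d/(\rho|\mathcal D_1|)$. Projection onto the unit ball does not increase the error. Markov's inequality therefore gives $\|\theta_0-\theta\|\le C_1e_n$, with total failure probability at most $0.02$.

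By (F2), with probability $0.99$,
$$\|\hat\Sigma-\Sigma\|\le Ce_m\le\rho/2.$$
On this event, $\|\hat\Sigma^{-1}\|\le2/\rho$. Since $\bar\xi=\hat\Sigma^{-1}\Sigma(\theta-\theta_0)$,
$$\theta_0+\bar\xi-\theta=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)(\theta-\theta_0),$$
whose norm is at most $Ce_ne_m$.

Finally, for every unit vector $v$,
$$\mathbb E\langle\xi,v\rangle^2\le\mathbb E\Big[\langle\psi,\hat\Sigma^{-1}v\rangle^2\big(1+\langle\psi,\theta-\theta_0\rangle^2\big)\Big]\le C_2,$$
by Cauchy–Schwarz, (F1) and $\|\theta-\theta_0\|\le2$. ∎
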